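# Minimax bounds for sparse spectral estimation with missing measurements at every signal strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a $K$-dimensional principal subspace with $s$ active variables out of $p$. The data are $n$ sub-Gaussian vectors whose entries are observed independently with probability $\delta$. We assume that $K$ is fixed, that the leading eigenvalues are comparable and that $n\delta^2\ge\log(ep)$. No incoherence is assumed. For every signal strength we give upper and lower bounds on the minimax risk. They agree up to constant factors, apart from the constant in an exponentially decaying remainder and, for $K=2$, a factor $\log(e/\delta)$ in one term. The bounds show that missing data do not simply replace $n$ by $n\delta^2$. Over an intermediate range of sample sizes the squared error decays like $n^{-1/2}$. For strong signals there is also a dimension-free term with effective sample size $n\delta^{K+1}$. The estimator is built from determinant-weighted residuals, which are exactly unbiased and vanish on the current subspace. It uses $s$, $\delta$ and the eigenvalue bounds, and in general it requires exhaustive search.

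## 1 Introduction

### 1.1 Background and motivation

The usual route to sparse Principal Component Analysis (PCA) with missing entries is to remove the bias of the sample covariance matrix and then proceed as with complete data. Elsener and van de Geer (2018) do this with a convex initial estimator followed by a nonconvex refinement. Each pair of variables is seen about $n\delta^2$ times, which suggests that $n\delta^2$ is the effective sample size.

This route has a defect. With complete data, the error of PCA tends to zero as the leading eigenvalues grow. After bias correction it does not, because masking turns signal into noise. The known remedies assume that the eigenvectors are spread over all coordinates, which excludes sparse ones. We ask what missing entries cost without such an assumption.

**Assumption 1.**

i) The observations come from $n$ independent copies of a centered vector $X\in\mathbb R^p$ with covariance matrix $\Sigma_0$. For all $u$, $\|u^TX\|_{\psi_2}^2\le\kappa\,u^T\Sigma_0u$. Here $\kappa\ge8/3$, so Gaussian vectors are included.

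ii) For some $\theta>0$ the eigenvalues of $\Sigma_0$ satisfy $\Lambda_{K+1}\le1$ and $1+\theta\le\Lambda_K\le\Lambda_1\le1+2\theta$.

iii) The matrix $V\in\mathbb R^{p\times K}$ of leading eigenvectors has at most $s$ nonzero rows, where $K+1\le s\le p$.

iv) Each entry is observed with probability $\delta\in(0,1]$, independently of everything else. The positions of the observed entries are known.

The case $s=p$ is ordinary PCA. Let $d(U,V)$ be the Frobenius $\sin\Theta$ distance between column spaces. Let
$$R^*=\inf_{\hat V}\,\sup\,\mathbb E\,d(\hat V,V)^2,$$
where the infimum is over possibly randomized estimators and the supremum is over the distributions in Assumption 1. Put
$$L=s\log\frac{ep}{s},\qquad r=\frac{L}{n\delta^2},\qquad \psi=\frac r{\theta^2}+\frac{\min(r,\sqrt r)+\delta r}{\theta}.$$
Let $\ell_2=\log(e/\delta)$ and $\ell_K=1$ for $K\neq2$. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\kappa$.

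**Theorem 1.1.** *If $n\delta^2\ge\log(ep)$, then*
$$R^*\ \ge\ c\min\Big\{1,\ \psi+\frac1{n\delta^2}\Big(\frac1{1+\theta\delta^{K-1}}+(1-\delta^{K+1})^n\Big)\Big\},$$
$$R^*\ \le\ C\min\Big\{1,\ \psi+\frac1{n\delta^2}\Big(\frac{\ell_K}{1+\theta\delta^{K-1}}+e^{-cn\delta^{K+1}}\Big)\Big\}.$$

The exponential terms are absorbed once $n\delta^{K+1}\ge C\log(1+\theta)$. This gives the following corollary.

**Corollary 1.1.** *Let $\theta\ge1$, $n\delta^2\ge\log(ep)$ and $n\delta^{K+1}\ge C\log(1+\theta)$.*

*i) If $K=1$, then $R^*$ is of the order of the minimum of $1$ and*
$$\frac{L}{\theta\delta^2n}\ \text{ for } n\ge\frac L{\delta^2},\qquad \frac1{\theta\delta}\sqrt{\frac Ln}\ \text{ for } L\le n\le\frac L{\delta^2},\qquad \frac L{\theta\delta n}\ \text{ for } n\le L.$$

*ii) If $K\ge3$, $r\le1$ and $\theta\delta^{K-1}\ge1$, then*
$$R^*\asymp\frac1{n\theta}\Big(\frac L{\delta^2}+\frac1{\delta^{K+1}}\Big).$$
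*For $K=2$ this holds up to a factor $\log(e/\delta)$ in the last term.*

The three regimes in i) have an informal explanation. Take an eigenvector with one dominant coordinate, and let the other coordinates carry signal energy $a$. Observations containing the dominant coordinate contribute information of order $n\delta^2a$ about the rest. The other observations contribute $n\min(\delta^2a^2,\delta a)$. Equating the sum to $L$ and dividing $a$ by $\theta$ gives the rate.

The power $K+1$ in ii) arises because $K+1$ coordinates may be needed to see that a vector lies near a $K$-dimensional subspace. This cost is paid only once: it is not multiplied by $s$.

### 1.2 Related literature

With complete data the minimax rate is $(1+\theta)L/(n\theta^2)$, see Cai, Ma and Wu (2013) and Vu and Lei (2013). Bias corrections for missing entries were analyzed by Loh and Wainwright (2012) and Lounici (2014).

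The closest work is Lounici (2013), which treats $K=1$. For $r\lesssim1$ it gives an upper bound of order $r(1+\theta)^2/\theta^2$ and a lower bound of order $r(1+\theta)/\theta^2$. Theorem 1.1 closes this gap in favor of the lower bound, up to the exponential remainder. In the arXiv version of that paper (Theorem 3) the lower bound is stated for all $r<\theta^2/(2+2\theta)$. Corollary 1.1 shows that, for sub-Gaussian data, it cannot hold throughout that range when $r\to\infty$ and $\delta\to0$.

For $s=p$ and $K=1$, Zhu, Wang and Samworth (2022) prove the lower bound $r/\theta^2+\delta r/\theta$. They match it up to logarithms when the coordinate variances are bounded. Zhang, Cai and Wu (2022), Cai et al. (2021) and Yan, Chen and Fan (2024) obtain guarantees under incoherence. Cao, Liang and Valiant (2023) consider two observed entries per row, and Cheng et al. (2026) derive limit laws for the sample eigenstructure. To our knowledge, neither the term $\sqrt r/\theta$ nor the term with $\delta^{K+1}$ has appeared in a minimax rate for this problem. The role of $K+1$ coordinates in noiseless identifiability is known (Pimentel-Alarcón, Nowak and Boston, 2014).

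Several of our tools are borrowed. Least squares residuals on the observed coordinates appear in Balzano, Recht and Nowak (2010). Determinant weights remove the bias of subsampled least squares in Dereziński and Warmuth (2017). Our multi-level use of them is related to the leverage arguments of Cohen et al. (2015). We also use mask splitting (Candès et al., 2011), variance screening (Johnstone and Lu, 2009) and thresholding to an enlarged support (Jain, Tewari and Kar, 2014). The majority device is from Nemirovski and Yudin (1983), and medians of means over VC classes are from Depersin (2020).

### 1.3 Organization of the paper

Section 2 describes the estimator and Section 3 gives its deterministic properties. Section 4 controls the random terms and yields the upper bound. Section 5 states the lower bounds. The proofs are in the appendix.

## 2 Methodology

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The supremum of $|u^TMw|$ over $k$-sparse unit vectors $u,w$ is $\|M\|_{(k)}$. The projection onto a subspace or column space $M$ is $P_M$, and $P_M^\perp=I-P_M$. Row $j$ of $M$, as a column vector, is $M_j$. For a set $T$, the matrix $M_T$ is $M$ with the rows outside $T$ set to zero.

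Let $\mathcal O(k)$ be the set of $p\times K$ matrices with orthonormal columns and at most $k$ nonzero rows. On this set $d(U,V)=\|P_U^\perp V\|=\|P_U-P_V\|/\sqrt2$. We decompose
$$X=Bg+Z,\qquad B=V\operatorname{diag}(\Lambda_1,\dots,\Lambda_K)^{1/2},\qquad Z=P_V^\perp X.$$
The vector $g$ has identity covariance and is uncorrelated with $Z$. The covariance $\Gamma$ of $Z$ satisfies $\Gamma\preceq I$ and $\Gamma V=0$.

**Two independent masks.** Let $\delta_*=2^{-k_0}\in(\delta/4,\delta/2]$ with $k_0$ an integer. Discard observed entries at random so that the observation probability becomes $1-(1-\delta_*)^2\le\delta$. The remaining pattern is distributed as the union of two independent Bernoulli$(\delta_*)$ masks. Draw the two masks from their conditional law given this union.

Each observation then provides $DX$ and $D'X$. Here $D,D'$ are diagonal $0$–$1$ matrices with diagonal entries $D_j,D_j'$, and $D,D',X$ are independent. Except in the lower bounds, we write $\delta$ for $\delta_*$ from now on. This changes only constants, and $n\delta^2\ge\log(ep)/16$. The sample mean of $\delta^{-2}DXX^TD'$ is an unbiased estimator $\tilde\Sigma$ of $\Sigma_0$.

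**An unbiased residual.** Let $U$ span a subspace of dimension $q\le K$. The matrix $\Pi=D-P_{DU}$ maps $x$ to its least squares residual on the observed coordinates. It annihilates $U$, but its expectation is in general not a multiple of $P_U^\perp$. To correct this, put $\delta_k=2^k\delta$ for $k=0,\dots,k_0$ and generate the following objects.

- Enlarge $D$ to a Bernoulli$(\delta_k)$ mask $D^{(k)}$ by switching on further coordinates independently. Let $O$ be an orthonormal basis of the column space of $D^{(k)}U$, with $q_k$ columns. Put $w_k=\delta_k^{-1}2^{k(q_k+1)}\det(O^TDO)$. An empty determinant equals one.
- Independently of everything else, assign the coordinates independently and uniformly to $1/\delta_k$ cells. Let $N^{(k)}$ be the projection $\sum_{T}P_{U_T}$, where $T$ runs over the cells.

Define
$$A_U=\sum_{k=0}^{k_0}w_k\,N^{(0)}\cdots N^{(k-1)}\,\Pi,\tag{2.1}$$
where the empty product is $I$. The vector $A_Ux$ depends on $x$ only through $Dx$.

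**Two gradient estimators.** At a matrix $U$ with $K$ orthonormal columns, the ascent direction for the explained variance is $G=P_U^\perp\Sigma_0U$. From one observation we estimate it by
$$G^{\rm I}=\frac1{\delta^2}P_U^\perp DXX^TD'U\qquad\text{or}\qquad G^{\rm II}=\frac1\delta\sum_{l=1}^pD'_lX_l\,R^{(l)}U_l^T.$$

To define $R^{(l)}$, call $l$ an *anchor* if $h_l:=\|U_l\|^2\ge\max(\delta,1/\theta)$. For an anchor put $a^{(l)}=UU_l/h_l$. Let $U^{(l)}$ span the $(K-1)$-dimensional space of vectors in the column space of $U$ that vanish at $l$. Then
$$R^{(l)}=\begin{cases}P_U^\perp A_{U^{(l)}}(X-a^{(l)}X_l)&\text{if $l$ is an anchor},\\ A_UX&\text{if $l$ is not an anchor and }\theta\delta\ge1,\\ P_U^\perp DX/\delta&\text{otherwise.}\end{cases}$$
An anchor is used twice, once as a multiplier and once to lower the rank. This saves one power of $\delta$.

**The acceleration step.** Suppose we have an initial estimator $U_{\rm init}$, a current value $U$, a subspace $W$ containing the columns of $U$, and an estimate $\hat G$ of $G$.

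1. Form $Y=U+P_W\hat G/(2+2\theta)$.
2. Let $T$ index the $\min(101s,p)$ longest rows of $Y$. Let $U^+\in\mathcal O(101s)$ span a space that contains the columns of $Y_T$.
3. If $d(U^+,U_{\rm init})>0.02$, replace $U^+$ by $U_{\rm init}$.

When $r$ is bounded we take $W=\mathbb R^p$. For larger $r$, the screening procedure of Section 4.2 supplies a smaller $W$.

## 3 Deterministic results

### 3.1 Initial estimator

The first lemma is the curvature argument of Vu and Lei (2013).

**Lemma 3.1.** *If $\hat U$ maximizes $\operatorname{trace}(U^T\tilde\Sigma U)$ over $\mathcal O(s)$, then*
$$d(\hat U,V)\le2\sqrt K\,\|\tilde\Sigma-\Sigma_0\|_{(2s)}/\theta.$$

### 3.2 Nonconvex acceleration

Let $J$ be the union of the row supports of $U$ and $V$.

**Lemma 3.2.** *Let $\theta\ge13$ and $U,U_{\rm init}\in\mathcal O(101s)$. Suppose that $d(U_{\rm init},V)\le0.01$ and $d(U,V)\le0.03$. Then $d(U^+,V)\le0.03$ and*
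$$d(U^+,V)^2\le\frac12d(U,V)^2+\frac C\theta\|P_W^\perp B\|^2+\frac C{\theta^2}\big\|(P_W(\hat G-G))_{T\cup J}\big\|^2.$$

## 4 Application to missing entries

For a fixed $U$ and a batch of $m$ observations, put
$$\Delta=P_U^\perp B,\qquad\mathcal E=\|\Delta\|^2,\qquad r_m=\frac L{m\delta^2},\qquad\tau_m=1+\sqrt{r_m}+\delta r_m.$$

### 4.1 Residuals and gradients

**Lemma 4.1.** *Let $U$ span a space of dimension $q\le K$ and put $A=A_U$. Then $AU=0$ and $\mathbb EA=P_U^\perp$. If $U_j=0$, then $(Ax)_j=D_jx_j/\delta$. For every vector $x$ and every subspace $W$,*
$$\mathbb E\|Ax\|^2+\mathbb E\|A^Tx\|^2\le\frac{C\|x\|^2}{\delta^{q+1}},\qquad\mathbb E\|P_WA\|^2\le C\Big(\frac{\dim W}\delta+\frac{\ell_{q+1}}{\delta^{q+1}}\Big).$$

In the second bound, $\delta^{-q-1}$ does not multiply the dimension. This property passes to the gradient.

**Lemma 4.2.** *Let $\theta\ge1$ and $U\in\mathcal O(101s)$. Both $G^{\rm I}$ and $G^{\rm II}$ have expectation $G$. For every subspace $W$,*
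$$\mathbb E\|P_WG^{\rm I}\|^2\le C\theta\,\frac{\dim W+\theta}{\delta^2},\qquad\mathbb E\|P_WG^{\rm II}\|^2\le C\theta\Big(\frac{\dim W}{\delta^2}+\frac{\ell_K+\mathcal E}{\delta^{K+1}}\Big).$$
*If $\hat G$ is the mean of $m$ independent copies of either estimator, then*
$$\mathbb E\max_{|T|\le101s}\|(\hat G-G)_{T\setminus J}\|^2\le C\theta\,r_m\Big(1+\frac{\log(ep)}{m\delta^2}\Big).$$

### 4.2 Screening

The next lemma is the source of the term $\sqrt r$. Constants $C_\epsilon$ and $c_\epsilon$ may also depend on $\epsilon$.

**Lemma 4.3.** *Let $\epsilon\in(0,1)$, $\theta\ge1$, and let $U\in\mathcal O(101s)$ or $U=0$. Let $\mu$ be $\theta$ or $1/\delta$. If $K=1$, then $\mu=\log(e\theta)$ is also allowed. From $m\ge C_\epsilon(\delta^{-2}+\delta^{-1}\log(ep))$ observations one can construct a subspace $W$ that contains the columns of $U$ and satisfies*
$$\mathbb E\|P_W^\perp B\|^2\le\epsilon\mathcal E+C_\epsilon\Big(\tau_m+\frac\mu{m\delta^2}\Big),\qquad\mathbb E\dim W\le C_\epsilon(\tau_m+\mathcal E+\mu).$$

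### 4.3 Sparse PCA with missing entries

**Lemma 4.4.** *There is a constant $\theta_0\ge13$, depending only on $K$ and $\kappa$, with the following properties.*

*i) If $\theta\le\theta_0$, the estimator of Lemma 3.1 has risk at most $Cr/\theta^2$.*

*ii) If $\theta\ge\theta_0$, half of the sample yields $U_{\rm init}\in\mathcal O(s)$ with*
$$\mathbb P\big(d(U_{\rm init},V)>0.01\big)\le C\Big(e^{-cn\delta^2}+\frac r{\theta^2}+\frac{\delta r}\theta\Big).$$

We now specify the iterations. Let $C_0$ be a large constant. A *pass* of type I uses $G^{\rm I}$ and $m_0=\lceil C_0\delta^{-2}\rceil$. A pass of type II uses $G^{\rm II}$ and $m_0=\lceil C_0\delta^{-K-1}\rceil$. The steps of a pass are numbered backwards, $t=t_0,\dots,1$, where
$$t_0=\Big\lfloor\frac n{24m_0}\Big\rfloor,\qquad m_t=m_0+\Big\lfloor\frac n{24t^2}\Big\rfloor.$$

Step $t$ computes $\hat G$ from $m_t$ fresh observations. If $r>16$ and $m_t$ is large enough for Lemma 4.3, it computes $W$ from another $m_t$ observations. For this we take a small constant $\epsilon$, with $\mu=\log(e\theta)$ if $K=1$ and $\mu=\min(\theta,1/\delta)$ if $K\ge2$. Otherwise $W=\mathbb R^p$. A pass uses at most $n/4$ observations.

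Starting from $U_{\rm init}$, we run a pass of type I. If $\theta\delta^{K-1}\ge1$, we continue with a pass of type II. The output is $\hat V$.

**Theorem 4.1.** *Let $\theta\ge13$ and $n\delta^2\ge\log(ep)/16$. For every fixed $U_{\rm init}\in\mathcal O(101s)$ with $d(U_{\rm init},V)\le0.01$,*
$$\mathbb E\,d(\hat V,V)^2\le C\,\frac{\min(r,\sqrt r)+\delta r}\theta+\frac C{n\delta^2}\Big(\frac{\ell_K}{1+\theta\delta^{K-1}}+e^{-cn\delta^{K+1}}\Big).$$

The loss is at most $K$, and $e^{-cn\delta^2}\le Ce^{-cn\delta^{K+1}/2}/(n\delta^2)$. Hence Lemma 4.4 and Theorem 4.1 give the upper bound of Theorem 1.1.

**Remark 1.** If $r\le1$ in terms of the original $\delta$, no screening takes place and both passes run in polynomial time. In that range only the initial estimator is computationally expensive. Any other sparse estimator within distance $0.01$, computed from separate observations, may replace it.

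## 5 Lower bounds

Here $\delta$ is the original observation probability. The following two lemmas give the lower bound of Theorem 1.1. Their proofs use Gaussian data only.

**Lemma 5.1.** *If $n\delta^2\ge\log(ep)$, then $R^*\ge c\min(1,\psi)$.*

**Lemma 5.2.** *If $n\delta^2\ge\log(ep)$, then*
$$R^*\ge\frac c{n\delta^2}\Big(\frac1{1+\theta\delta^{K-1}}+(1-\delta^{K+1})^n\Big).$$

## 6 Discussion

For bounded signal strength, bias correction is minimax optimal and the effective sample size is $n\delta^2$. For stronger signals the cost of missing data depends on the sample size and on the rank. Optimal estimation then uses residuals that do not turn signal into noise. If the variables have known unequal observation probabilities, random thinning gives the upper bound with $\delta$ equal to the smallest of them.

Several questions remain open. We have not determined the logarithmic factor for $K=2$, the exact exponential remainder, or the risk when $n\delta^2<\log(ep)$. The estimator does not adapt to $s$ or $\theta$. We also do not know whether the rate $\sqrt r/\theta$ can be attained in polynomial time.

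## A Proofs

We use three elementary facts. For $\theta\ge1$ note also that $\theta I\preceq B^TB\preceq3\theta I$.

First, let $Q,Q'$ be random matrices such that $Q,Q',X$ are independent. Conditioning on $Q,Q'$ and applying Cauchy–Schwarz and Assumption 1 i) to each pair of coordinates gives
$$\mathbb E\|QX\|^2\|Q'X\|^2\le C\,\mathbb E\|QX\|^2\,\mathbb E\|Q'X\|^2.\tag{A.1}$$

Second, for a fixed matrix $Q$,
$$\mathbb E\|QDX\|^2\le\mathbb E\|QD\|^2+\mathbb E\|QDB\|^2\le\delta\big(\|Q\|^2+\|Q\|_{\rm op}^2\|B\|^2\big).\tag{A.2}$$

Third, let $\xi,\zeta$ be linear images of $X$ with covariances at most $aI$ and $bI$, and let $u,w$ be unit vectors. For $k\ge2$ we have $\mathbb E\|Du\|^k\le\delta$. Hence the $k$-th absolute moment of $(u^TD\xi)(w^TD'\zeta)$ is at most $k!(C\sqrt{ab})^k\delta^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$ the mean of $m$ copies of $\delta^{-2}(u^TD\xi)(w^TD'\zeta)$ differs from its expectation by at most
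$$C\sqrt{ab}\,\Big(\sqrt{\frac t{m\delta^2}}+\frac t{m\delta^2}\Big).\tag{A.3}$$

### A.1 Proofs of the lemmas in Section 3

*Proof of Lemma 3.1.* The eigengap and the optimality of $\hat U$ give
$$\theta\,d(\hat U,V)^2\le\operatorname{trace}\big(\Sigma_0(P_V-P_{\hat U})\big)\le\operatorname{trace}\big((\tilde\Sigma-\Sigma_0)(P_{\hat U}-P_V)\big).$$
The matrix $P_{\hat U}-P_V$ is supported on at most $2s$ coordinates. Its nuclear norm is at most $2\sqrt K\,d(\hat U,V)$. ∎

*Proof of Lemma 3.2.* A reset takes place only if the candidate is farther than $0.01$ from $V$. So it never increases the error, and the output is always within $0.03$ of $V$. It remains to bound the error before the reset.

Put $\varepsilon=d(U,V)$. Rotate the basis $V$ so that $S=U^TV$ is symmetric and positive semidefinite. Its eigenvalues are the cosines of the principal angles, so $\|I-S\|\le\varepsilon^2$. Put $E=P_U^\perp V$ and $M=V^T\Sigma_0V/(2+2\theta)$. Then $I/2\preceq M\preceq I$ and
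$$V=US+E,\qquad\frac G{2+2\theta}=EMS+\frac{P_U^\perp\Gamma U}{2+2\theta},\qquad\|\Gamma U\|=\|\Gamma P_V^\perp U\|\le\varepsilon.$$
Since $W$ contains the columns of $U$, we have $E-P_WEM=P_W^\perp V+P_WE(I-M)$. Therefore
$$\Big\|V-U-\frac{P_WG}{2+2\theta}\Big\|\le\|P_W^\perp V\|+\frac\varepsilon2+2\varepsilon^2+\frac\varepsilon{2\theta}\le\frac{\|P_W^\perp B\|}{\sqrt\theta}+0.6\,\varepsilon.$$

Let $T'$ be the part of the support of $V$ outside $T$. If $T'$ is nonempty, then $T$ contains at least $100s$ rows outside the support of $V$. Each of these rows of $Y$ is at least as long as any row of $Y_{T'}$. Thus $\|Y_{T'}\|\le0.1\|(Y-V)_T\|$, and
$$d(U^+,V)\le\|Y_T-V\|\le1.1\,\|(Y-V)_{T\cup J}\|.$$
It follows that
$$d(U^+,V)\le\tfrac23\varepsilon+2\theta^{-1/2}\|P_W^\perp B\|+\theta^{-1}\|(P_W(\hat G-G))_{T\cup J}\|.$$
Now use $(x+y)^2\le\frac98x^2+9y^2$. ∎

### A.2 Proofs of the lemmas in Section 4.1

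*Proof of Lemma 4.1.* If $q=0$, then $A=D/\delta$ and all claims are immediate. Let $q\ge1$. We have $AU=0$ because $\Pi U=0$. If $U_j=0$, then row $j$ of $N^{(0)}$ and of $P_{DU}$ vanishes. As $w_0=1/\delta$, this gives $(Ax)_j=D_jx_j/\delta$.

Fix $k$ and the corresponding $O$. The matrices $DO$ and $DU$ have the same column space. Hence, for all $x$,
$$\det(O^TDO)\,x^T\Pi x=\det\big([O,x]^TD[O,x]\big).$$
Given $D^{(k)}$, the mask $D$ keeps each coordinate of $D^{(k)}$ independently with probability $2^{-k}$. By the Cauchy–Binet formula, the right side has conditional expectation
$$2^{-k(q_k+1)}\det\big([O,x]^TD^{(k)}[O,x]\big)=2^{-k(q_k+1)}\,x^T\big(D^{(k)}-P_{D^{(k)}U}\big)x.$$
Each of the $1/\delta_k$ cells defining $N^{(k)}$ has the law of $D^{(k)}$. Therefore
$$\mathbb E[w_k\Pi]=I-\delta_k^{-1}\mathbb EP_{D^{(k)}U}=I-\mathbb EN^{(k)}.$$
By independence the expectation of (2.1) telescopes to $I-\mathbb E[N^{(0)}\cdots N^{(k_0)}]$. This equals $P_U^\perp$, since $N^{(k_0)}=P_U$ and $N^{(k)}U=U$ for all $k$.

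Next, $0\le w_k\le2^{kq}/\delta$. So for $k\le k'$,
$$0\preceq\mathbb E[w_kw_{k'}\Pi]\preceq(2^{kq}/\delta)\,I.$$
The products $\Phi^{(k)}=N^{(0)}\cdots N^{(k-1)}$ are contractions, independent of $\Pi$ and the weights. Also $\Pi^2=\Pi$. By Minkowski's inequality, the $L_2$ norms of $\|Ax\|$ and $\|A^Tx\|$ are at most
$$\sum_k(2^{kq}/\delta)^{1/2}\|x\|\le C\delta^{-(q+1)/2}\|x\|.$$

Finally, condition on the $\Phi^{(k)}$ and expand $\mathbb E\|P_WA\|^2$. The term with indices $k\le k'$ is at most $(2^{kq}/\delta)\operatorname{rank}(P_W\Phi^{(k')})$. This rank is $\dim W$ for $k'=0$. For $k'\ge1$ it is at most $\operatorname{rank}N^{(k'-1)}\le q/\delta_{k'-1}$. Summing gives
$$\mathbb E\|P_WA\|^2\le\frac{C\dim W}\delta+\frac C{\delta^2}\sum_{k'=1}^{k_0}2^{k'(q-1)}.$$
The last sum equals $\log_2(1/\delta)$ for $q=1$ and is at most $2\delta^{1-q}$ for $q\ge2$. ∎

*Proof of Lemma 4.2.* Lemma 4.1 gives $\mathbb E[R^{(l)}\mid X]=P_U^\perp X$ in all three cases. Since $D'$ is independent of $X$ and the $R^{(l)}$, the estimator $G^{\rm II}$ is unbiased. So is $G^{\rm I}$, and its bound follows from (A.1) and (A.2).

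For $G^{\rm II}$ put $\nu=\dim W/\delta+(\ell_K+\mathcal E)/\delta^K$. We must prove the bound $C\theta\nu/\delta$. Let $X^\circ=\Delta g+Z$, so that $X-X^\circ$ lies in the column space of $U$.

*Anchors.* Let $\mathcal H$ be the set of anchors. As $\sum_lh_l=K$, we have $|\mathcal H|\le K\min(\theta,1/\delta)$. For $l\in\mathcal H$, the vector $a^{(l)}$ has $l$-th entry $1$ and squared norm $1/h_l$. The map $x\mapsto x-a^{(l)}x_l$ sends the column space of $U$ into that of $U^{(l)}$. We may therefore replace $X$ by $X^\circ$ in $R^{(l)}$.

Apply Lemma 4.1 with $q=K-1$ and the subspace $P_U^\perp W$. Since $\mathbb E(X_l^\circ)^2\le1+\mathcal E$,
$$\mathbb E\|P_WR^{(l)}\|^2\le C\Big(\nu+\frac{1+\mathcal E}{h_l\delta^K}\Big)\le\frac{C\nu}{h_l}.$$
By (A.1), the matrix $F^{(l)}=X_lP_WR^{(l)}U_l^T$ satisfies $\mathbb E\|F^{(l)}\|^2\le C\nu(1+\|B_l\|^2)$. Averaging over $D'$ first, we obtain
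$$\mathbb E\Big\|\frac1\delta\sum_{l\in\mathcal H}D_l'F^{(l)}\Big\|^2\le\Big(\frac1\delta+|\mathcal H|\Big)\sum_{l\in\mathcal H}\mathbb E\|F^{(l)}\|^2\le\frac{C\nu}\delta\big(|\mathcal H|+\|B\|^2\big)\le\frac{C\theta\nu}\delta.$$

*Other coordinates.* They share one residual $R$ and contribute $Rf^T$, where $f=\delta^{-1}\sum_{l\notin\mathcal H}D_l'X_lU_l$. Because $h_l<\max(\delta,1/\theta)$ for these $l$,
$$\mathbb E\|f\|^2\le K\Lambda_1+\frac1\delta\sum_{l\notin\mathcal H}h_l(1+\|B_l\|^2)\le C\Big(\theta+\frac1\delta\Big).$$
If $\theta\delta<1$, then (A.2) gives $\mathbb E\|P_WR\|^2\le C(\dim W+\theta)/\delta\le C\theta\nu$. If $\theta\delta\ge1$, then $R=A_UX^\circ$ and
$$\mathbb E\|P_WR\|^2\le C\mathcal E\delta^{-K-1}+\mathbb E\|P_WA_U\|^2\le C\nu/\delta.$$
For $K\ge2$ the last step uses the second bound of Lemma 4.1 and $\ell_{K+1}=1$. For $K=1$ it uses the bound on $A^Tx$, summed over an orthonormal basis of $W$. In all cases (A.1) gives $\mathbb E\|P_WRf^T\|^2\le C\theta\nu/\delta$.

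*Rows outside $J$.* For $j\notin J$, row $j$ of both estimators is $\delta^{-2}D_jZ_jX^TD'U$. Put $\xi=\hat G-G$. By (A.3),
$$\mathbb P\big(\|\xi_j\|^2>y(t)\big)\le2Ke^{-t},\qquad y(t)=C\theta\Big(\frac t{m\delta^2}+\frac{t^2}{(m\delta^2)^2}\Big).$$
Let $\lambda=\log(ep/s)$. The maximum in the lemma is at most $101s\,y(\lambda)+\sum_{j\notin J}(\|\xi_j\|^2-y(\lambda))_+$. The sum has expectation at most $Cpe^{-\lambda}y(\lambda)\le Cs\,y(\lambda)$. ∎

### A.3 Proof of Lemma 4.3

We need a uniform median-of-means bound.

**Lemma A.1.** *Let $Q$ be a square-integrable random $q\times q$ matrix. Let $1\le k\le q$ and $h\ge k\log(eq/k)$. From $m\ge C_\epsilon h$ independent copies of $Q$ one can construct a function $\hat f$ such that, with probability at least $1-\epsilon$, all $k$-sparse $u$ satisfy*
$$|\hat f(u)-\mathbb E\,u^TQu|\le C_\epsilon\sqrt{h/m}\,\big(\mathbb E(u^TQu)^2\big)^{1/2}.$$

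*Proof.* Form $b=\lceil C'h\rceil$ blocks of size $\lfloor m/b\rfloor$. Let $\hat f(u)$ be a median of the block means of $u^TQu$. Call a block bad for $u$ if the squared error of its mean exceeds $4\,\mathbb E(u^TQu)^2/\lfloor m/b\rfloor$. This has probability at most $1/4$.

Badness is a polynomial inequality of degree four in $u$. By the bound of Warren (1968), $b\ge k$ such polynomials in $k$ variables have at most $(Cb/k)^k$ sign patterns. Summing over supports, the logarithm of the shatter coefficient is at most $Ch\log(Cb/h)$. For $C'$ large, the Vapnik–Chervonenkis inequality shows that, with probability at least $1-\epsilon$, fewer than half of the blocks are bad for every $u$. ∎

*Proof of Lemma 4.3.* We may assume that $\epsilon$ is small and that three independent samples of size $m$ are available. It suffices to obtain $C\epsilon\mathcal E$ in place of $\epsilon\mathcal E$.

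**Step 1: groups.** Assign the coordinates independently and uniformly to $\gamma=\lceil C_1L/m\rceil$ groups, where $C_1$ depends on $\epsilon$. The condition on $m$ ensures $\gamma\le s$. Call a group regular if it has at most $\lceil p/(\epsilon\gamma)\rceil$ coordinates, of which at most $s_0=\lceil102s/(\epsilon\gamma)\rceil$ lie in $J$. By Markov's inequality, the group of any given coordinate is irregular with probability at most $2\epsilon$.

In a regular group, Lemma A.1 applies to $2s_0$-sparse vectors with $h=C_\epsilon L/\gamma$. Its accuracy factor is $\omega=C_\epsilon\sqrt{L/(\gamma m)}$. We choose $C_1$ so that its sample size condition holds and $\omega\le\epsilon$. Then
$$\gamma(1+\omega/\delta)\le C_\epsilon\tau_m,\qquad\gamma/\delta\le1/\delta+C_\epsilon\tau_m.\tag{A.4}$$

In Steps 2 and 3 all objects are restricted to one group. In *case (a)*, used for $\mu=1/\delta$, put $(U_*,\Delta_*)=(U,\Delta)$. In *case (b)*, used for the other choices of $\mu$, put $(U_*,\Delta_*)=(0,B)$. Let $\Pi=D-P_{DU_*}$ and $N=\delta^{-1}\mathbb EP_{DU_*}$. Then
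$$\Pi X=\Pi(\Delta_*g+Z),\qquad\mathbb E\Pi=\delta(I-N),\qquad0\preceq N\preceq I,\qquad\operatorname{trace}N\le K/\delta.$$
In case (b), $N=0$.

**Step 2: heavy coordinates.** Let $t_j$ be the mean of $(\Pi X)_j^2/\delta$ over the first sample, and put
$$H=\{j:\ t_j>100\ \text{ or }\ N_{jj}>1/128\}.$$
Given $D$, the variable $(\Pi Z)_j$ has variance at most $D_j$. By Bernstein's inequality the sample mean of $(\Pi Z)_j^2/\delta$ exceeds $2$ with probability at most $e^{-cm\delta}$. Moreover $\mathbb E\|\Pi\Delta_*g\|^2\le\delta\|\Delta_*\|^2$. By Markov's inequality, the expected total size of the sets $H$ over all groups is at most
$$1+\mathcal E+128K\gamma/\delta\ \text{ in case (a)},\qquad1+\|B\|^2\ \text{ in case (b)}.\tag{A.5}$$

We claim that, with probability at least $1-\epsilon$, all $j\notin H$ satisfy
$$\|(\Delta_*)_j\|^2\le C+\delta\|\Delta_*\|^2,\tag{A.6}$$
and that the last term can be omitted in case (b).

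Suppose that $N_{jj}\le1/128$ and $\|(\Delta_*)_j\|^2\ge\delta\|\Delta_*\|^2$. Condition on $D_j=1$ and write $P=P_{DU_*}$. Then $P_{jj}$ has mean $N_{jj}$, and $\|D\Delta_*\|^2$ has mean at most $2\|(\Delta_*)_j\|^2$. So with conditional probability at least $1/2$,
$$\|(P\Delta_*)_j\|^2\le P_{jj}\|D\Delta_*\|^2\le\tfrac1{32}\cdot8\|(\Delta_*)_j\|^2.$$
For such masks, $(\Pi X)_j$ has variance at least $\|(\Delta_*)_j\|^2/4$. In case (b) this variance bound holds for every $j$ with $D_j=1$.

The Paley–Zygmund inequality now gives $\mathbb P\big((\Pi X)_j^2\ge\|(\Delta_*)_j\|^2/8\big)\ge c\delta$. By Chernoff's bound, $t_j\ge c\|(\Delta_*)_j\|^2$ except with probability $e^{-cm\delta}$. A union bound proves (A.6).

**Step 3: the remaining coordinates.** Let $S$ be the group minus $H$. Let $F=((I-N)\Delta_*)_S$, which is supported on $J$. On the second sample apply Lemma A.1 to $Q=\delta^{-2}\Pi XX^T\Pi'$, where $\Pi'$ is built from $D'$. We have $\mathbb EQ=(I-N)(\Delta_*\Delta_*^T+\Gamma)(I-N)$. So for $u$ supported on $S$ with $\|u\|\le1$,
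$$0\le\mathbb E\,u^TQu-\|F^Tu\|^2\le1.$$
In case (a), (A.6) gives
$$\mathbb E(u^T\Pi X)^2\le\delta+\mathbb E\|Du\|^2\|D\Delta\|^2\le C\delta+2\delta^2\|\Delta\|^2.$$
In case (b) it gives
$$\mathbb E(u^T\Pi X)^2\le\delta+\mathbb E\|B^TDu\|^2\le C\delta+\delta^2\|F^Tu\|^2.$$
Combine these bounds with (A.1). In a regular group, with probability at least $1-2\epsilon$, all such $u$ that are $2s_0$-sparse satisfy
$$\big|\hat f(u)-\|F^Tu\|^2\big|\le C\Big(1+\frac\omega\delta\Big)+\begin{cases}C\epsilon\|\Delta\|^2&\text{in case (a)},\\ \frac12\|F^Tu\|^2&\text{in case (b)}.\end{cases}\tag{A.7}$$

Consider the subspaces of dimension at most $K$ supported on at most $s_0$ coordinates of $S$. Score each by the supremum of $\hat f(u)$ over those $u$ in (A.7) that are orthogonal to it. Let $W_0$ minimize the score to within $1$.

The column space of $F$ is a candidate, and (A.7) with $F^Tu=0$ bounds its score. If $P_{W_0}^\perp F\ne0$, its top left singular vector $u$ is admissible for $W_0$, and $\|F^Tu\|=\|P_{W_0}^\perp F\|_{\rm op}$. A second use of (A.7) gives, in both cases,
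$$\|P_{W_0}^\perp F\|^2\le C(1+\omega/\delta)+C\epsilon\|\Delta\|^2.$$

Let $W_S$ be spanned by $W_0$, the columns of $U_S$, and the restrictions to $S$ of the eigenvectors of $N$ with eigenvalue above $\epsilon$. There are at most $K/(\epsilon\delta)$ such eigenvectors in case (a) and none in case (b). In case (b) we have $B_S=F$. In case (a) we have $B_S=F+(N\Delta)_S$ modulo the columns of $U_S$. Hence
$$\|P_{W_S}^\perp B_S\|^2\le C(1+\omega/\delta)+C\epsilon\|\Delta\|^2.$$
If the group is irregular or an event above fails, the left side is still at most $\|\Delta\|^2$, because $W_S$ contains the columns of $U_S$. Summing over the groups and using (A.4),
$$\mathbb E\sum_S\|P_{W_S}^\perp B_S\|^2\le C\epsilon\mathcal E+C_\epsilon\tau_m.\tag{A.8}$$

For $\mu\in\{\theta,1/\delta\}$, let $W$ be spanned by the $W_S$ and the coordinate vectors of all heavy coordinates. The lemma then follows from (A.4), (A.5) and (A.8).

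**Step 4: $K=1$ and $\mu=\log(e\theta)$.** We are in case (b). We keep the $W_S$ and compress the heavy coordinates, whose union we again call $H$.

By Bernstein's inequality, with probability at least $1-\epsilon$ every $t_j$ is within a factor $2$ of $(\Sigma_0)_{jj}$. Call this event $\mathcal A$. On $\mathcal A$ we have $B_j^2\ge49$ for $j\in H$, $|H|\le s$ and $\max_jt_j\le6\theta$. If one of the last two inequalities fails, treat $H$ as a single block. Otherwise sort $H$ into dyadic ranges of $t_j$. Cut each range into full blocks of size $\lceil c_\epsilon m\delta\rceil$ and at most one smaller block. There are at most $C_\epsilon\tau_m$ full blocks and at most $C\mu$ others.

Restrict all objects to a block of size $k$, and write $\beta$ for the restriction of $B$. Let $\hat Q$ be the mean over the third sample of
$$Q=\delta^{-2}\big(\|D'X\|^2D-DXX^TD'\big),\qquad\mathbb EQ=(\|\beta\|^2+\operatorname{trace}\Gamma)I-\beta\beta^T-\Gamma.$$
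Let $(\hat u,\hat\lambda)$ minimize $\|(\hat Q-\lambda I)u\|$ over unit vectors $u$ and $\lambda\in[0,k]$. The block contributes to $W$ the span of $\hat u$ and the restriction of $U$. Thus $\dim W\le C_\epsilon(\tau_m+\mu)$.

We bound the error on $\mathcal A$. There $b^2:=\|\beta\|^2/k\ge49$, and all variances in the block are at most $Cb^2$. The factor $g$ cancels in $X_l\beta_j-X_j\beta_l$, so
$$(Q\beta)_j=\delta^{-2}D_j\sum_lD_l'X_l(Z_l\beta_j-Z_j\beta_l).$$
Each $X_l(Z_l\beta_j-Z_j\beta_l)$ and each $X_jX_l$ has $L_2$ norm at most $Cb^2$. Minkowski's inequality, applied given the masks, yields
$$\mathbb E\|Q\beta\|^2+\mathbb E\|Q\|^2\le C\delta^{-4}\cdot\delta k\cdot b^4(\delta k+\delta^2k^2).$$
Put $\eta=1/(m\delta^2)+k/(m\delta)$. With probability at least $1-\epsilon$,
$$\|(\hat Q-\mathbb EQ)\beta\|^2+\|\hat Q-\mathbb EQ\|^2\le C\epsilon^{-1}\eta\,\|\beta\|^4\le\|\beta\|^4/4.$$
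The last inequality holds for $c_\epsilon$ small and $m\delta^2\ge C_\epsilon$.

Let $v=\beta/\|\beta\|$ and $y=P_v^\perp\hat u$. We have
$$\|(\hat Q-\operatorname{trace}(\Gamma)I)v\|\le\zeta:=1+C_\epsilon\|\beta\|\sqrt\eta,$$
and hence also $\|(\hat Q-\hat\lambda I)\hat u\|\le\zeta$. Since $y\perp v$, these two bounds give $y^T(\hat Q-\hat\lambda I)y\le2\zeta\|y\|$. On the other hand,
$$y^T(\hat Q-\hat\lambda I)y\ge\big(\tfrac12\|\beta\|^2-k\big)\|y\|^2\ge\tfrac14\|\beta\|^2\|y\|^2.$$
Therefore $\|P_{\hat u}^\perp\beta\|^2=\|\beta\|^2\|y\|^2\le C_\epsilon(\|\beta\|^{-2}+\eta)$.

The full blocks contribute at most $C_\epsilon\tau_m$ in total. Over the other blocks, the terms $\|\beta\|^{-2}$ are dominated by a geometric series, and the $\eta$ sum to at most $C\mu/(m\delta^2)+s/(m\delta)$. Failures add at most $2\epsilon\mathcal E$ in expectation, as in Step 3. Together with (A.8) this proves the lemma. ∎

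### A.4 Proofs of the results in Section 4.3

*Proof of Lemma 4.4.* i) For $\theta\le\theta_0$, apply (A.3) with a union bound over $1/4$-nets of the $2s$-sparse unit vectors. This gives $\mathbb E\|\tilde\Sigma-\Sigma_0\|_{(2s)}^2\le C(r+r^2)$. For $r\le1$ use Lemma 3.1. For $r>1$ use that the loss is at most $K$.

ii) Say that an estimator based on $m$ observations *succeeds* if it is within $0.005$ of $V$ with probability at least $0.9$. We use two estimators.

The first is that of Lemma 3.1. Expand $\tilde\Sigma$ using $X=Bg+Z$. By (A.1), the part that is quadratic in $g$ differs from $BB^T$ by at most $C\theta/\sqrt{m\delta^2}$ in expected Frobenius norm. By Bernstein's inequality and a net, the supremum over $2s$-sparse unit $u$ of the sample mean of $(u^TDZ)^2$ has expectation at most $C(1+L/m)$. Cauchy–Schwarz for the three parts containing $Z$ gives
$$\mathbb E\|\tilde\Sigma-\Sigma_0\|_{(2s)}\le\frac{C\theta}{\sqrt{m\delta^2}}+\frac C{\delta^2}\Big(\sqrt{\theta(1+L/m)}+1+L/m\Big).$$
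So this estimator succeeds if $\theta\delta^4\ge C_2$ and $m\ge C_2(\delta^{-2}+L/(\theta\delta^4))$, for a large constant $C_2$.

For the second estimator, take $W$ from Lemma 4.3 with $U=0$ and $\mu=\theta$. Compute $\tilde\Sigma$ from fresh observations, and let $\hat U$ consist of the top $K$ left singular vectors of $P_W\tilde\Sigma P_W$. Put $\rho=\|P_W\tilde\Sigma P_W-BB^T\|_{\rm op}$. Then $\|P_{\hat U}^\perp BB^T\|_{\rm op}\le2\rho$, so $d(\hat U,V)\le2\sqrt K\rho/\theta$. By (A.1) and (A.2),
$$\mathbb E[\rho\mid W]\le1+C\sqrt\theta\,\|P_W^\perp B\|+C\,\frac{\dim W+\theta}{\sqrt{m\delta^2}}.$$
Choose $\epsilon$ small and then $\theta_0$ large. By Lemma 4.3, this estimator succeeds for $m\ge C(x+\log(ep)/\delta)$, where
$$x=\frac1{\delta^2}+\frac L{\theta^2\delta^2}+\frac L{\theta\delta}.$$

Put $y=\min\{\log(ep)/\delta,\ L/(\theta\delta^5)\}$. If $\theta\delta^4<C_2$, then $\log(ep)/\delta\le Cy$, because $L\ge\log(ep)$. Hence in all cases one of the two estimators succeeds with $m=\lceil C(x+y)\rceil$.

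Run it on disjoint batches of this size. Let $U_{\rm init}\in\mathcal O(s)$ be within $0.005$ of more than half of the outputs, and arbitrary if no such matrix exists. If $V$ has this property, then $d(U_{\rm init},V)\le0.01$. By Hoeffding's inequality the failure probability is at most
$$Ce^{-cn/(x+y)}\le C\Big(e^{-c'n\delta^2}+\frac r{\theta^2}+\frac{\delta r}\theta+\Big(\frac yn\Big)^5\Big).$$
This bound is trivially true if no batch fits in the sample. Finally, $y/n\le16\delta$ and $y/n\le r/(\theta\delta^3)$. So $(y/n)^5\le C\delta r/\theta$. ∎

*Proof of Theorem 4.1.* By Lemma 3.2 all iterates are within $0.03$ of $V$. Consider step $t$, conditionally on the past. Put $\varepsilon=d(U,V)$ and $m=m_t\ge n/(24t^2)$, and note that $\mathcal E\le3\theta\varepsilon^2$. Let $\chi=1/(n\delta^2)$ in a pass of type I and $\chi=\ell_K/(n\theta\delta^{K+1})$ in a pass of type II.

In a step without screening, bound the rows in $J$ by Lemma 4.2 with the coordinate subspace of $J$. Bound the other rows by the last assertion of that lemma. For $C_0$ large, Lemma 3.2 gives
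$$\mathbb E\,d(U^+,V)^2\le\tfrac34\varepsilon^2+Ct^4(r/\theta+\chi).$$
If $r>16$, such a step occurs only when $m_t\le C\log(ep)/\delta\le C\delta n$. Then $t^2\ge c/\delta$, so $r\le Ct^2\delta r$.

In a step with screening, apply Lemma 4.2 given $W$ and then Lemma 4.3. Choosing first $\epsilon$ small and then $C_0$ large, we get
$$\mathbb E\,d(U^+,V)^2\le\tfrac34\varepsilon^2+\frac C\theta\Big(\tau_m+\frac\mu{m\delta^2}\Big)+Ct^2\chi.$$

Thus every step satisfies $\mathbb E\,d(U^+,V)^2\le\frac34\varepsilon^2+Ct^6(\psi_0+\chi)$, where
$$\psi_0=\frac{\min(r,\sqrt r)+\delta r}\theta+\mathbf 1\{r>16\}\frac\mu{\theta n\delta^2}.$$
The series $\sum_t(3/4)^tt^6$ converges. So a pass multiplies the expected squared error by at most $(3/4)^{t_0}\le Ce^{-cn/m_0}$ and adds at most $C(\psi_0+\chi)$. This also holds if $t_0=0$.

After the first pass the risk is at most $C(\psi_0+1/(n\delta^2))$. If $\theta\delta^{K-1}\ge1$, the second pass brings it to at most
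$$C\Big(\psi_0+\frac{\ell_K}{n\theta\delta^{K+1}}+\frac{e^{-cn\delta^{K+1}}}{n\delta^2}\Big).$$

It remains to absorb the term with $\mu$. For $K\ge2$ we have $\mu/\theta\le2/(1+\theta\delta^{K-1})$. For $K=1$ and $\log(e\theta)\le n\delta^2$, the term is at most $\mathbf 1\{r>16\}/\theta\le\min(r,\sqrt r)/\theta$. For $K=1$ and $\log(e\theta)>n\delta^2$, we have $\mu/\theta\le C\theta^{-1/2}\le Ce^{-n\delta^2/2}$. ∎

### A.5 Proofs of the lemmas in Section 5

*Proof of Lemma 5.1.* Let $k=s-K$ and $q=p-K$. We use a set $\mathcal Z\subset\{0,\pm k^{-1/2}\}^q$ of at least two unit vectors, with pairwise distances at least $c$ and
$$\log|\mathcal Z|\ge ck\log(eq/k)\ge c'L.$$
It exists by the Varshamov–Gilbert bound, applied to the supports if $q\ge8k$ and to the signs otherwise.

Reserve $K-1$ coordinates for independent variables of variance $1+\theta$. Index the others by $0,1,\dots,q$. For $0<\alpha\le1/2$ put $v_z=\sqrt{1-\alpha}\,e_0+\sqrt\alpha\,z$. The resulting subspaces have pairwise squared distances at least $c\alpha$. By Fano's inequality, $R^*\ge c\alpha$ whenever the law of one observation is, for every $z$, within Kullback–Leibler divergence $0.4\log|\mathcal Z|/n$ of a common reference law.

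First take $\Sigma_z=I+\theta v_zv_z^T$ with reference $I+\theta(1-\alpha)e_0e_0^T$. Revealing the Gaussian factor can only increase the divergence, which is then $\delta\theta\alpha/2$. This permits $\alpha=c\min(1,\delta r/\theta)$.

Next we hide the support from the diagonal. Let $I_z$ be the projection onto the coordinates in the support of $v_z$, and put
$$\Sigma_z=I-bI_z+(\theta+b)v_zv_z^T,\qquad b=\frac{\theta\alpha}{k-\alpha}\le\frac{2\theta\alpha}k.$$
Suppose that $b\le1/2$. Then $v_z$ has eigenvalue $1+\theta$ and the other eigenvalues lie in $[1-b,1]$. The diagonal entries $1,\dots,q$ equal one, and entry $0$ does not depend on $z$. We take this diagonal as the reference.

Let $\Omega$ be the correlation matrix of the observed coordinates. Given the pattern, the divergence is $-\frac12\log\det\Omega$. This is at most $\|\Omega-I\|^2$ when $\Omega\succeq I/4$.

If $\theta\le1$, then $\Omega\succeq I/4$ always. Each off-diagonal entry is observed with probability $\delta^2$, so the divergence is at most $C\delta^2\theta^2\alpha$. This permits $\alpha=c\min(1,r/\theta^2)$, for which $b\le1/2$. As $\psi\le3r/\theta^2$, this case is finished.

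Let $\theta\ge1$, and let $N$ be the number of observed coordinates in the support of $z$. If coordinate $0$ is missing, then $\Omega\succeq I/2$ and the divergence is at most $b^2N(N-1)$. If coordinate $0$ is observed, then $\det\Omega$ is the determinant of the conditional covariance of these $N$ coordinates given $X_0$. That covariance is at least $(1-b)I$, so the divergence is at most $Nb$. Averaging over the pattern gives at most
$$\delta^2\big(kb+(kb)^2\big)\le C\delta^2\big(\theta\alpha+(\theta\alpha)^2\big).$$
This permits $\theta\alpha=c\min(\theta,r,\sqrt r)$. The condition $b\le1/2$ holds because $r\le s\le(K+1)k$. Finally, $\min(1,r/\theta^2)\le\min(r,\sqrt r)/\theta$ for $\theta\ge1$. The two constructions together give the claim. ∎

*Proof of Lemma 5.2.* For a unit vector $z\in\mathbb R^K$, let $M(z)$ be the $p\times K$ matrix with rows $e_1^T,\dots,e_K^T,z^T,0,\dots,0$. Put $\Sigma_z=I+\theta M(z)M(z)^T$. Its leading eigenvalues lie in $[1+\theta,1+2\theta]$. Its principal subspace is the hyperplane of $\mathbb R^{K+1}$ with normal $(z,-1)$. Let $\mathcal A$ be the event that no observation contains all of the first $K+1$ coordinates. Its probability is $(1-\delta^{K+1})^n$ for every $z$.

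Let $K\ge2$. For any $\varepsilon\le c$, choose $z,z'$ with $\|z-z'\|=\varepsilon$ and all squared entries at least $1/(2K)$. The squared distance between the two subspaces is at least $\varepsilon^2/4$.

Only the conditional law of $X_{K+1}$ depends on $z$. Suppose it is observed together with the set $T\subseteq\{1,\dots,K\}$. Given $X_T$ it is normal with mean $\frac\theta{1+\theta}z_T^TX_T$ and variance
$$1+\theta-\frac{\theta^2}{1+\theta}\|z_T\|^2\ \ge\ 1+\theta(1-\|z_T\|^2).$$
There are three cases for the divergence between the laws under $z$ and $z'$.

- If $T$ is empty, it is zero.
- If $T$ is nonempty and proper, both variances lie between $(1+\theta)/(2K)$ and $1+\theta$ and differ by at most $2\theta\varepsilon$. The divergence is at most $C\varepsilon^2$.
- If $T=\{1,\dots,K\}$, the variances are equal and at least one. The divergence is at most $\theta\varepsilon^2/2$.

The total divergence is therefore at most $Cn\varepsilon^2(\delta^2+\theta\delta^{K+1})$. Le Cam's two-point bound gives the first term.

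For the second term we may assume $\delta<1$. Conditionally on $\mathcal A$, the observations remain independent and the third case does not occur. The second case has conditional probability at most $K\delta^2$. So the conditional divergence is at most $Cn\delta^2\varepsilon^2$. The two-point bound with $\varepsilon^2=c/(n\delta^2)$ gives $R^*\ge c\,\mathbb P(\mathcal A)/(n\delta^2)$.

For $K=1$, the first term is at most $\min(1,\psi)$ and follows from Lemma 5.1. For the second take $z=1$ and $z'=-1$. The two eigenvectors are orthogonal and the two laws agree on $\mathcal A$. Hence $R^*\ge c\,\mathbb P(\mathcal A)$. ∎
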